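\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\nK}{n^{\mathrm K}_\epsilon}
\newcommand{\ncov}{n^{\mathrm{ucov}}_\epsilon}
\newcommand{\nall}{n^*_\epsilon}

\title{\bfseries\Large Sample Complexity of Quantum Hypothesis Testing\\
with Covariant Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many copies are needed to distinguish two known quantum states, at
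a fixed error probability, when the measurement must be unitary covariant and
the classical decision rule is arbitrary. For every pair of distinct states in
every finite dimension $d$, we determine this number up to a factor
$O(\log^2d)$. The answer is an explicit function of the spectrum of the average
state and the matrix entries of the difference.

The lower bound applies to all collective covariant measurements, with a
constant that depends only on the error probability. The upper bound is
attained by Keyl's measurement, which is therefore nearly optimal for each
individual pair. If the average state dominates a fixed multiple of the
maximally mixed state, we obtain bounds that agree up to a constant. We also
show that the largest ratio of covariant to unrestricted sample complexity in
dimension $d$ is $d$, up to a factor $O(\log^2d)$.
\end{abstract}

\section{Introduction}

\subsection{Covariant measurements and the number of copies}

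Let $\rho\ne\sigma$ be known states on $\C^d$. We measure $n$ copies of one of
them with a unitary-covariant measurement and then decide from the outcome.
This models an experiment that is carried out before the question is known.
Indeed, suppose that one measurement serves for all rotations
$(U^\dagger\rho U,U^\dagger\sigma U)$ of the pair. Rotating it at random and
recording the rotation gives a covariant test.

Hayashi and Cheng~\cite{HC} studied the error exponents of this problem for
faithful states. They found the exact exponents of Keyl's
measurement~\cite{Keyl} and compared them with those of general covariant
measurements. Their limits are taken at fixed $d$, and so do not say how many
copies are needed before the errors become small. For example, take
$(I\pm Z/2)/d$ with $Z$ a traceless Hermitian unitary. The covariant Stein
exponent of this pair does not depend on $d$, yet a covariant test needs of
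order $d^{2/3}$ copies (Corollary~\ref{cor:noise}). For unrestricted
measurements, in contrast, the fidelity determines the sample complexity of
every pair up to a constant~\cite{CDL}.

The closest finite-sample results concern classical shadows~\cite{HKP} with
collective measurements. Grier, Pashayan, and Schaeffer treated pure
states~\cite{GPS}. Pelecanos, Spilecki, and Wright obtained upper bounds for
mixed states from an unbiased version of Keyl's estimate~\cite{PSW}, and a
second derivation uses purification~\cite{PSTW}. Svetlichnyy proved lower
bounds for the worst state of a given rank~\cite{Svet}. Chen, Gong, and Zhou
obtained instance-optimal bounds for shadow tomography at high precision with
few-copy measurements~\cite{CGZ}. Bounds on the information in a collective
measurement near the maximally mixed state, or when the least eigenvalue is of
order $1/d$, appear in the study of tomography with limited
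entanglement~\cite{CLL,KLMR}. To our knowledge, no earlier result gives the
covariant sample complexity of a general prescribed pair. Such a pair need not
have any symmetry, and its eigenvalues may lie on many scales.

\medskip\noindent\textbf{Two measurement classes.}
As in~\cite{HC}, we compare Keyl's measurement with the class of all covariant
measurements. We write $\nK$ and $\ncov$ for the least number of copies at which
both errors can be made at most $\epsilon$, and $\nall$ for the same number
without a restriction on the measurement.

\subsection{Main results}

Write $\omega=(\rho+\sigma)/2=\diag(p_1\ge\dots\ge p_d)$ and
$\delta=(\rho-\sigma)/2$. Let $\mu_k=\sum_{i>k}p_i$, and let $\delta_{>k}$ be the
block of $\delta$ with both indices above $k$. Our bounds are expressed through
\begin{equation}\label{eq:R}
 \cR=\min_{0\le k\le d}\Biggl\{
 \sum_{\min(i,j)\le k}\frac{|\delta_{ij}|^2}{p_i+p_j}
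 +\frac{(\Tr\delta_{>k})^2}{\mu_k}
 +\frac{p_{k+1}^2}{\mu_k}
 +\frac{\|\delta_{>k}\|_2^{4/3}}{\mu_k^{1/3}}\Biggr\}.
\end{equation}
For every $0<\epsilon<1/2$ and every pair of distinct states, faithful or not,
we prove
\begin{equation}\label{eq:main}
 \frac{c_\epsilon}{\cR}\le\ncov\le\nK\le\frac{C_\epsilon\Lambda^2}{\cR},
 \qquad \Lambda=\log\bigl(2\min\{d,1/\cR\}\bigr).
\end{equation}
Thus a covariant measurement designed for a particular pair saves at most a
factor $O_\epsilon(\log^2d)$ over Keyl's measurement. We do not know whether this
factor can be removed. Table~\ref{tab:summary} collects the results.

\begin{table}[htbp]
\centering\small
\caption{Sample bounds at fixed $0<\epsilon<1/2$. The constants depend only on
$\epsilon$. The number $n_0$ is defined in \eqref{eq:n0}. The last row assumes
$d\ge3$.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
 & Keyl's measurement & All covariant measurements\\
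\midrule
Every pair & $\le C\Lambda^2/\cR$ (Theorem~\ref{thm:direct})
 & $\ge c/\cR$ (Theorem~\ref{thm:converse})\\
$\omega\ge\xi I/d$ (Corollary~\ref{cor:noise}) & $\le Cn_0$ & $\ge c\,\xi n_0$\\
Ratio to $\nall$ (Corollary~\ref{cor:price})
 & $\le Cd\log^2d$ for every pair & $\ge cd$ for some pair\\
\bottomrule
\end{tabular}
\end{table}

The index $k$ in \eqref{eq:R} divides the spectrum into a head and a tail. The
first term is the information that an unrestricted measurement obtains from
the entries that meet the head. The second comes from counting the copies that
fall in the tail. The reciprocal of the third is the sample size at which the
largest eigenvalue of the tail separates from the rest. The fourth is the cost
of covariance: while the tail is unresolved, its evidence grows as
$n^{3/2}\|\delta_{>k}\|_2^2/\sqrt{\mu_k}$.

The main work is the converse for a tail that contains about $m$ copies. We
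represent the input as a mixture over Gaussian matrices with about $\sqrt m$
columns. Given such a matrix, the unitary group of the orthogonal complement of
its columns is a symmetry. We then add a small multiple of $\sqrt m$ maximally
mixed copies. This acts on the matrix as a heat flow, and a Riccati inequality
along the flow bounds the information in the complement. The same bound shows
that a covariant measurement hardly notices the added copies.

\section{Operational setting and notation}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the
Hilbert--Schmidt norm. Unless stated otherwise, $C$ denotes an absolute constant
that may change between occurrences.

\subsection{Covariant measurements and sample complexity}

A POVM $M$ on $(\C^d)^{\otimes n}$, whose standard Borel outcome space carries a
measurable $U(d)$ action, is covariant if
$M(US)=U^{\otimes n}M(S)U^{\dagger\otimes n}$ for all $U$ and all Borel sets $S$.
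A test applies a measurable randomized rule to the outcome. Both $M$ and the
rule may depend on $\rho$ and $\sigma$.

For a Young diagram $\lambda$ with $\ell(\lambda)$ rows, let $\Pi_\lambda$ be the
Schur--Weyl projection, $\pi_\lambda$ the polynomial representation, and
$v_\lambda$ its unit highest-weight vector. Put
$\Pi_{\le r}=\sum_{\ell(\lambda)\le r}\Pi_\lambda$. Keyl's measurement records
$(\lambda,U)$. Its density on the block $\lambda$ is proportional to the
projection onto $\pi_\lambda(U)v_\lambda$, tensored with the identity on the
multiplicity space. The full unitary $U$ can be generated from Keyl's state
estimate by randomization that does not depend on the input~\cite{HC}. Clearly
$\nall\le\ncov\le\nK$.

\subsection{Information quantities}

In \eqref{eq:R} we fix any ordered eigenbasis of $\omega$ and set $p_{d+1}=0$ and
$0/0=0$. Denote the expression in braces by $\cR_k$ and its first term by
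$\chi_k$. Since $-\omega\le\delta\le\omega$,
\[
 0<\cR\le\chi_d\le\tfrac12\Tr\delta\omega^{-1}\delta\le\tfrac12 .
\]
Inverses of singular positive operators are taken on their supports.

\subsection{Poisson samples and Gaussian matrices}

For $A\ge0$ put
\[
 \Omega(A)=e^{-\Tr A}\bigoplus_{q\ge0}\frac{A^{\otimes q}}{q!}.
\]
Thus $\Omega(n\rho)$ consists of a Poisson number of copies of $\rho$, with mean
$n$. Joining independent samples $\Omega(A)$ and $\Omega(B)$ in a random order
gives $\Omega(A+B)$. Appendix~\ref{app:poisson} proves the following two standard
estimates.

\begin{lemma}[Distance between Poisson samples]\label{lem:sqrt}
If $A\ge0$ and $B\ge\diag(b_1,\dots,b_d)\ge0$, then
\[
 \tfrac12\|\Omega(A)-\Omega(B)\|_1\le\|A^{1/2}-B^{1/2}\|_2
 \le2\Bigl(\sum_{i,j}\frac{|(A-B)_{ij}|^2}{b_i+b_j}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Size of the Young diagram]\label{lem:young}
Under $\Omega(A)$, every integer $h\ge1$ satisfies
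\[
 \Pr\{\ell(\lambda)\ge h\}\le\Bigl(\frac{e^2\Tr A}{h^2}\Bigr)^h,\qquad
 \Pr\{\lambda_1\ge h\}\le\Bigl(\frac{e^2(\Tr A+h\|A\|)}{h^2}\Bigr)^h.
\]
\end{lemma}

An \emph{effect} is a sequence $E=(E_q)_{q\ge0}$ of positive operators on
$(\C^d)^{\otimes q}$ that commute with permutations. Put
$f_E(A)=\sum_q\Tr[E_qA^{\otimes q}]/q!$.

Fix an integer $r\ge1$. Let $\gamma_A$ be the law of a $d\times r$ matrix $Y$ with
independent circular complex Gaussian columns of covariance $A$. Wick's formula
and Jucys' identity~\cite{Jucys} give
\[
 \int(YY^\dagger)^{\otimes q}\,d\gamma_A=\mathsf C_qA^{\otimes q},\qquad
 \mathsf C_q=\sum_{\pi\in S_q}r^{\mathrm{cyc}(\pi)}\pi=\prod_{i\le q}(r+J_i),
 \qquad J_i=\sum_{j<i}(j\ i).
\]
On the block $\lambda$, the eigenvalues of $J_q$ are contents of boxes of
$\lambda$, and $\mathsf C_q$ is the scalar
$(r)_\lambda=\prod_{(i,j)\in\lambda}(r+j-i)$. In particular, the support of
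$\mathsf C_q$ is $\Pi_{\le r}$. Define
\[
 \Phi_E(Y,Y')=\sum_q\frac1{q!}
 \Tr\bigl[E_q\mathsf C_q^{-1}(YY'^\dagger)^{\otimes q}\bigr],
 \qquad \Phi_E(Y)=\Phi_E(Y,Y).
\]
This is a positive-definite kernel, holomorphic in $Y$ and linear in $E$. It
satisfies
\begin{equation}\label{eq:wick}
 \int\Phi_E(Y)\,d\gamma_A=f_{\Pi_{\le r}E}(A).
\end{equation}
We write $\Phi_E^r$ when the number of columns matters. We put $\Psi=\Phi_I$ and
$\Psi_\lambda=\Phi_{\Pi_\lambda}$.

\section{Sample bound for Keyl's measurement}

\subsection{Statement of the bound}

\begin{theorem}[Direct bound for Keyl's measurement]\label{thm:direct}
For each $0<\epsilon<1/2$ there is $C_\epsilon$ such that every pair of distinct
states in every finite dimension satisfies $\nK\le C_\epsilon\Lambda^2/\cR$.
\end{theorem}

The noise of a linear estimate grows with the number of rows of $\lambda$,
including the rows that belong to large eigenvalues. We remove those rows by
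taking a Schur complement. A determinant then measures the weight of the tail.
The three lemmas of the next subsection are proved in Appendix~\ref{app:keyl}.

\subsection{Statistics computed from Keyl's outcome}

The first statistic is a Gaussian form of the measurements in~\cite{HHJWY,PSTW}.
Part~(i) is the Poisson analogue of the second-moment bounds in
\cite[Theorem~1.4]{PSW} and \cite[Theorem~1.9]{PSTW}.

\begin{lemma}[Gaussian read-out]\label{lem:readout}
Fix $r$. Whenever Keyl's measurement of $\Omega(A)$ gives $\ell(\lambda)\le r$,
a randomization independent of $A$ turns the outcome into a $d\times r$ matrix
$Y$ with subprobability law
\[
 d\mathsf Q_{A,r}=e^{-\Tr A}\,\Phi_{(A^{\otimes q})_q}(Y)\,d\gamma_I .
\]
Put $W=YY^\dagger$. In (i) and (ii), let $O$ be Hermitian and assume $r\ge d$ or
$r\ge4\sqrt{\Tr A}$. The missing mass is then zero or at most $2^{-r}$,
respectively.

\noindent\textbf{(i)}
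$\int[\Tr O(W-rI-A)]^2\,d\mathsf Q_{A,r}\le2\Tr AO^2+Cr\|O\|_2^2$.

\noindent\textbf{(ii)} If $\|A\|\le2r$ and $\Theta$ is Hermitian and traceless,
then $\int[\Tr OY\Theta Y^\dagger]^2\,d\mathsf Q_{A,r}\le C\|O\|_2^2\|\Theta\|_2^2$.

\noindent\textbf{(iii)} Let $A=XX^\dagger+A'$, where $X$ has $j<r$ columns and
$A'\ge0$. Then the law of $W$ dominates, as a measure, the law of
$(X+G)(X+G)^\dagger+Y'Y'^\dagger$. Here $G$ is standard Gaussian and
$Y'\sim\mathsf Q_{A',r-j}$ is independent of $G$.
\end{lemma}

\begin{lemma}[Schur complement statistic]\label{lem:schur}
Write matrices in blocks along $\C^j\oplus\C^{d-j}$. Let $s\ge2$ be an integer,
and let $A\ge0$ satisfy $A_{11}>0$ and
\begin{equation}\label{eq:schur-hyp}
 \Tr A_{11}^{-1}\le\tfrac14,\quad \Tr A_{21}A_{11}^{-1}A_{12}\le\sqrt s,\quad
 \|A_{22}\|\le2s,\quad \Tr A_{22}\le s^2/16.
\end{equation}
Use the read-out with $r=j+s$ and put
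$\widehat S=W_{22}-W_{21}W_{11}^{-1}W_{12}-sI$. There is $\theta_A\in[1/2,1]$ with
the following property. For Hermitian $O$ with $\|O\|_2=1$ and for $x>0$, with
probability at least $1-2^{-s}-C/x^2$ the read-out succeeds and
\[
 |\Tr O(\widehat S-\theta_AA_{22})|\le x\sqrt s .
\]
If $B$ satisfies the same hypotheses, then
$|\theta_A-\theta_B|\le2\|A_{11}^{1/2}-B_{11}^{1/2}\|_2/s$.
\end{lemma}

\begin{lemma}[Determinant statistic]\label{lem:det}
For each $s>0$ there is a function of $\lambda$ whose mean under every $\Omega(A)$
is $g(A)=\det(I+A/s)$. If $\zeta=\Tr A(sI+A)^{-2}<1$, its variance is at most
$g(A)^2\zeta/(1-\zeta)$.
\end{lemma}

\subsection{Direct bound}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Let $L=K\Lambda^2$ with $K$ large, and let $n=2L/\cR$. Put
\[
 \bar A=n\omega=\diag(a_i),\quad D=n\delta,\quad A=\bar A+D,\quad B=\bar A-D,
 \quad m_j=n\mu_j,\quad I_j=n\chi_j .
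\]
We claim that some rule for Keyl's measurement distinguishes $\Omega(A)$ from
$\Omega(B)$ with both errors at most $\epsilon/4$. The number of copies is at most
$2n$ with probability at least $1/2$. The claim therefore gives a fixed number
of copies, at most $2n$, for which the two errors sum to at most $\epsilon$.

Suppose that the claim fails. In this proof constants may depend on $\epsilon$,
and $o(1)$ tends to zero as $K\to\infty$, uniformly in $d,\rho,\sigma$.

\textbf{Step 1: Choice of the cut.}
Let $k\ge0$ be the least index with $a_{k+1}^2\le Lm_k$. For $i\le k$ we have
$a_i^2>Lm_{i-1}$, and hence $a_i>L$. Consider the indices $i\le k$ with
$a_i\in(x,2x]$. The inequality for the first of them shows that there are at most
$4x/L$ such indices. Their reciprocals $1/a_i$ thus sum to at most $4/L$.

Let $d'=\min\{d,2/\cR\}$. The interval $(L,Ld']$ is covered by $C\Lambda$ dyadic
intervals. Since $a_i\le n$, an eigenvalue above $Ld'$ can occur only if $d'=d$.
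Therefore
\begin{equation}\label{eq:Z}
 Z:=\sum_{i\le k}a_i^{-1}\le C\Lambda/L .
\end{equation}
Set $t_j=a_{j+1}$ for $j<k$ and $t_k=\max\{\sqrt{Lm_k},L\}$. For all $j\le k$,
\begin{equation}\label{eq:t}
 t_j\ge\max\{L,\ a_{j+1},\ \sqrt{Lm_j}\},\qquad
 \|\bar A_{>j}\|_2\le t_j^{3/2}/\sqrt L .
\end{equation}

\textbf{Step 2: Eigenvalues above $d$.}
Apply Lemma~\ref{lem:readout}(i) with $r=d$ and
$O_{ii'}=D_{ii'}/(a_i+a_{i'}+d)$. The two centers differ by $2\Tr OD$. As
$A,B\le2\bar A$, the mean squared deviations are at most $C\Tr OD$. The threshold
test fails by assumption, so Chebyshev's inequality gives $\Tr OD\le C$. Hence
the entries with $\max(a_i,a_{i'})>d$ contribute at most $C$ to any $I_j$.

\textbf{Step 3: Induction over the scales.}
We show that, for a constant $C_1\ge1$ chosen below,
\begin{equation}\label{eq:induction}
 I_j\le CC_1\Lambda,\qquad \|D_{>j}\|_2^2\le C_1t_j\qquad(0\le j\le k).
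\end{equation}
Assume the second inequality for all indices below $j$. Let $i\le j$ be the first
index with $a_i\in(x,2x]$. The entries whose smaller index has its eigenvalue in
this interval contribute at most $\|D_{>i-1}\|_2^2/x\le2C_1$ to $I_j$. Together
with Step~2, this proves the first inequality.

Now use blocks along $\C^j\oplus\C^{d-j}$ and let $s=\lceil t_j\rceil$. We have
$\|\bar A_{11}^{-1/2}D_{11}\bar A_{11}^{-1/2}\|_2^2\le2I_j/L=o(1)$, so
$A_{11}\ge\bar A_{11}/2$. It follows that
\[
 \Tr A_{11}^{-1}\le2Z=o(1),\qquad
 \Tr A_{21}A_{11}^{-1}A_{12}\le2I_j=o(\sqrt L).
\]
The same holds for $B$. With \eqref{eq:t}, both matrices satisfy
\eqref{eq:schur-hyp}. Apply Lemma~\ref{lem:schur} with $O$ proportional to
\[
 \theta_AA_{22}-\theta_BB_{22}
 =(\theta_A+\theta_B)D_{>j}+(\theta_A-\theta_B)\bar A_{>j}.
\]
The threshold test fails, so this matrix has Hilbert--Schmidt norm at most
$C_0\sqrt s$, where $C_0$ depends only on $\epsilon$. Lemmas~\ref{lem:sqrt} and
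\ref{lem:schur} give $|\theta_A-\theta_B|\le8\sqrt{I_j}/s$. By \eqref{eq:t}, the last
term has norm $o(\sqrt s)$. Since $\theta_A+\theta_B\ge1$, the induction closes
with $C_1=2(C_0+1)^2$.

\textbf{Step 4: Weight of the tail.}
Let $s=t_k$ and $F=(sI+\bar A)^{-1/2}D(sI+\bar A)^{-1/2}$. By
\eqref{eq:induction}, $\|F\|_2^2\le(I_k+C_1)/s=o(1)$. Thus
$sI+A\ge(sI+\bar A)/2$, and also $A\le2\bar A$. Comparing ordered eigenvalues gives
\[
 \Tr A(sI+A)^{-2}\le8(Z+m_k/s^2)=o(1),
\]
and likewise for $B$. The test based on Lemma~\ref{lem:det} fails, so
$\det(I+F)/\det(I-F)=1+o(1)$. Hence $\Tr F=\sum_iD_{ii}/(s+a_i)=o(1)$. By
Cauchy--Schwarz and \eqref{eq:Z}--\eqref{eq:induction},
\[
 \Bigl|\Tr F-\frac{\Tr D_{>k}}s\Bigr|
 \le\sqrt{2I_kZ}+\frac{\|D_{>k}\|_2\|\bar A_{>k}\|_2}{s^2}=o(1).
\]
Therefore $\Tr D_{>k}=o(t_k)$.

\textbf{Step 5: Conclusion.}
Write $m=m_k$ and note that $\|D_{>k}\|_1\le m$. We have
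\[
 n\cR_k=I_k+\frac{(\Tr D_{>k})^2}m+\frac{a_{k+1}^2}m
 +\frac{\|D_{>k}\|_2^{4/3}}{m^{1/3}} .
\]
The first term is $o(L)$ and the third is at most $L$. If $m\ge L$, the second is
$o(t_k^2/m)=o(L)$. If $m<L$, it is at most $|\Tr D_{>k}|=o(L)$. The fourth is at
most $1$ if $m\le1$. Otherwise $t_k\le L\sqrt m$, and it is at most
$(C_1L)^{2/3}$. Thus $2L=n\cR\le L+o(L)$, which is false for large $K$.
\end{proof}

\section{Converse bound for covariant measurements}

\subsection{Statement and reduction to the tail}

\begin{theorem}[Converse for all covariant measurements]\label{thm:converse}
For each $0<\epsilon<1/2$ there is $c_\epsilon>0$ such that every pair of distinct
states in every finite dimension satisfies $\ncov\ge c_\epsilon/\cR$.
\end{theorem}

Let $T(A,B)$ be the supremum, over covariant measurements on
$\bigoplus_q(\C^d)^{\otimes q}$, of the total variation distance between the
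outcome laws under $\Omega(A)$ and $\Omega(B)$. The theorem follows from a bound for
matrices without large eigenvalues. No lower bound on the eigenvalues is
assumed.

\begin{proposition}[Converse for an unresolved spectrum]\label{prop:flat}
Let $m>0$ and let $h\ge6\sqrt m$ be an integer. Suppose that $A,B\ge0$ have traces
in $[m/2,2m]$ and operator norms at most $m/(48h)$. Put
$\|X\|_*^2=\|X\|_2^2+(\Tr X)^2/h$. Then, for every $b>0$,
\[
 T(A,B)\le2^{1-h}+C\Bigl(\frac b{\sqrt m}+\sqrt{\frac bh}\Bigr)
 +C\Bigl(\frac hm+\frac1b\Bigr)^{1/2}\|A-B\|_* .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:converse} from Proposition~\ref{prop:flat}]
Let $n=4\ncov$, $A=n\rho$, and $B=n\sigma$. A Poisson sample of mean $n$ contains
at least $\ncov$ copies with probability at least $1/2$. Hence
$T(A,B)\ge1/2-\epsilon$. It suffices to show that for each $0<\eta<1$ there is $c>0$
such that $n\cR_k\le c$ implies $T(A,B)\le C\eta$.

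Let $\bar A_{\le k}=\diag(np_1,\dots,np_k)$. By Lemma~\ref{lem:sqrt}, replacing $A$
by $\bar A_{\le k}\oplus A_{>k}$ changes $\Omega(A)$ by at most $2\sqrt{2c}$ in trace
distance. The same holds for $B$. Joining the common sample
$\Omega(\bar A_{\le k})$ is a channel that commutes with $U(d-k)$. Consequently
\[
 T(A,B)\le4\sqrt{2c}+T(A_{>k},B_{>k}),
\]
where the last term refers to $\C^{d-k}$.

Put $m=n\mu_k$. If $m<\eta$, each tail sample is empty with probability at least
$1-2\eta$, and we are done. Otherwise take $b=\eta^2\sqrt m$ and
$h=\lceil K\sqrt m\rceil$, where $K\ge6$ depends only on $\eta$ and ensures
$2^{1-h}\le\eta$. The inequality $n\cR_k\le c$ gives
\[
 \|A_{>k}\|,\|B_{>k}\|\le2\sqrt{cm},\qquad |n\Tr\delta_{>k}|\le\sqrt{cm},\qquad
 \|n\delta_{>k}\|_2^2\le c^{3/2}\sqrt m .
\]
For $c$ small in terms of $\eta$, the proposition applies and gives
$T(A_{>k},B_{>k})\le C\eta+C_\eta\sqrt c$.
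\end{proof}

\subsection{Invariant families of effects}

Call an effect \emph{$h$-bounded} if it is supported on diagrams with at most $h$
rows and at most $h$ columns. These effects form a finite-dimensional cone. An
\emph{invariant family} is a finite, compactly supported measure $\nu$ on this
cone that is invariant under $E_q\mapsto U^{\otimes q}E_qU^{\dagger\otimes q}$ and
satisfies $\int E\,d\nu\le I$. Put $p_A(E)=e^{-\Tr A}f_E(A)$.

Take a covariant measurement. Pinch it with respect to $q$, average it over
permutations, and record $\lambda$ in addition. None of these steps lowers the
distance between the outcome laws. The part supported on $h$-bounded diagrams
has a density $E$ with respect to its trace, and $\sum_q\Tr E_q=1$. By covariance,
the image of the trace measure under $E$ is an invariant family $\nu$. For the
matrices in Proposition~\ref{prop:flat}, Lemma~\ref{lem:young} gives
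\begin{equation}\label{eq:tails}
 \Pr\{\ell(\lambda)\ge i\}\le2^{-i},\qquad\Pr\{\lambda_1\ge i\}\le2^{-i}
 \qquad(i\ge h).
\end{equation}
The distance between the outcome laws is therefore at most
\begin{equation}\label{eq:reduction}
 2^{1-h}+\int|p_A-p_B|\,d\nu .
\end{equation}

Write $\partial_{aj}$ and $\bar\partial_{aj}$ for the derivatives in $Y_{aj}$ and
$\bar Y'_{aj}$, and put $\Delta_X=\sum_{a,b,j}X_{ab}\partial_{aj}\bar\partial_{bj}$.
Let $W=YY'^\dagger$. The two derivatives act either on one factor of
$W^{\otimes q}$, which gives $rX$, or on two factors, which gives a transposition.
Hence
\begin{align}
 \Delta_X\Phi_E
 &=\sum_q\frac1{(q-1)!}
 \Tr\bigl[E_q\mathsf C_q^{-1}(r+J_q)(W^{\otimes(q-1)}\otimes X)\bigr]
 \label{eq:lap1}\\
 &=\sum_q\frac1{(q-1)!}
 \Tr\bigl[E_q\Pi_{\le r}(\mathsf C_{q-1}^{-1}W^{\otimes(q-1)}\otimes X)\bigr].
 \label{eq:lap2}
\end{align}
Define $E^X$ by the partial trace $E^X_{q-1}=\Tr_q[E_q(I\otimes X)]$. Then $f_{E^X}$
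is the directional derivative $\partial_Xf_E$. If $E$ is $h$-bounded and $r\ge h$,
then $\Delta_X\Phi_E=\Phi_{E^X}$.

Adding maximally mixed copies corresponds to the effect $E(t)$ defined by
$p_A(E(t))=p_{A+tI}(E)$. Explicitly, $E(t)_q$ is the sum over $i$ of
$e^{-td}t^i/i!$ times the trace of $E_{q+i}$ over $i$ factors. By the branching
rule, partial traces preserve $h$-boundedness. The image $\nu_t$ of $\nu$ under
$E\mapsto E(t)$ is again an invariant family, and
\begin{equation}\label{eq:heat}
 \partial_t\Phi_{E(t)}=(\Delta_I-d)\Phi_{E(t)} .
\end{equation}
For $t>0$ we have $\Phi_{E(t)}(Y)\ge E(t)_0>0$, and this lower bound is uniform
on the support of $\nu$.

\subsection{Estimates at a fixed Gaussian matrix}

In this subsection, $\nu$ is an invariant family on which $E_0$ is bounded away
from zero, $r\ge3h$, and $Y$ has rank $r$. Define the $d\times r$ matrix $u_E$, the
Hermitian matrix $N_E$, and the number $\kappa$ by
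\[
 (u_E)_{aj}=\bar\partial_{aj}\log\Phi_E,\qquad
 \Tr XN_E=\frac{\Delta_X\Phi_E}{\Phi_E},\qquad
 \kappa=\|(Y^\dagger Y)^{-1}\| .
\]
All kernels are evaluated at $Y'=Y$. The matrix $N_E-I$ plays the role of the
score given $Y$. Appendix~\ref{app:frame} proves the next four lemmas.

\begin{lemma}[Pointwise bounds]\label{lem:pointwise}
We have $u_Eu_E^\dagger\le N_E/2$, $\ 0\le Y^\dagger u_E\le hI$, and
$Y^\dagger N_EY\le r^2I$.
\end{lemma}

\begin{lemma}[Directions that meet the columns]\label{lem:support}
Let $P$ project onto the column span of $Y$. If $X$ is Hermitian and
$(I-P)X(I-P)=0$, then
\[
 \int\Phi_E\,[\Tr X(N_E-I)]^2\,d\nu
 \le4\kappa\|X\|_2^2\sum_\lambda(r+2\lambda_1)\Psi_\lambda .
\]
\end{lemma}

\begin{lemma}[Size of the score and its gradient]\label{lem:bochner}
Let $r<d$, and put
\[
 v(Y)=\frac1\Psi\int\Phi_E\|N_E\|_2^2\,d\nu,\qquad
 w(Y)=\frac1\Psi\int\Phi_E\sum_{a,j}\|\bar\partial_{aj}N_E\|_2^2\,d\nu .
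\]
Then $v\le C(\kappa rd^2+\sqrt{dw})$.
\end{lemma}

Let $d\mathsf P_A=e^{-\Tr A}\Psi\,d\gamma_A$. By \eqref{eq:wick}, its mass is at
most one.

\begin{lemma}[Least singular value]\label{lem:singular}
If $0<4r\|A\|\le\Tr A$, then $\int\kappa\,d\mathsf P_A\le8/\Tr A$.
\end{lemma}

\subsection{Heat flow and completion of the proof}

From now on $r=3h$, and $A$ satisfies the hypotheses of
Proposition~\ref{prop:flat}. Then $8r\|A\|\le\Tr A$. In particular, the rank of $A$
and the dimension $d$ are at least $8r$. The next argument uses the growth of a
posterior mean under Gaussian observation, as in stochastic
localization~\cite{Eldan}.

\begin{lemma}[Riccati estimate]\label{lem:riccati}
For $t>0$, let $v_t$ be the function $v$ of the family $\nu_t$. Then
\[
 \int v_t\,d\mathsf P_A\le Cd^2\Bigl(\frac hm+\frac1{td}\Bigr).
\]
\end{lemma}

\begin{proof}
For $0\le\tau<t$ put $V(\tau)=\int v_{t-\tau}\,d\mathsf P_{A+\tau I}$. By
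\eqref{eq:heat}, the function $\phi=e^{td}\Phi_{E(t)}$ and the entries of
$\phi N_{E(t)}$ solve the equation $\partial_t=\Delta_I$. Since $N=N_{E(t)}$ is
Hermitian, the product rule gives
\[
 (\Delta_I-\partial_t)\bigl(\phi\|N\|_2^2\bigr)
 =2\phi\sum_{a,j}\|\bar\partial_{aj}N\|_2^2 .
\]
Also $\frac d{d\tau}\int g\,d\gamma_{A+\tau I}=\int\Delta_Ig\,d\gamma_{A+\tau I}$. All
functions involved are smooth and of polynomial growth, because $\phi$ is a
polynomial bounded away from zero. Hence
\[
 V'(\tau)=2\int w_{t-\tau}\,d\mathsf P_{A+\tau I}\ge0 .
\]
Lemma~\ref{lem:singular} applies to $A+\tau I$, since $d\ge8r$. Integrating
Lemma~\ref{lem:bochner} and using Cauchy--Schwarz, we obtain
\[
 V\le Cd^2h/m+C\sqrt{dV'} .
\]
If $V(0)\le2Cd^2h/m$, we are done. Otherwise $V^2\le4C^2dV'$ on all of $[0,t)$.
Integrating $(-1/V)'\ge1/(4C^2d)$ then gives $V(0)\le4C^2d/t$.
\end{proof}

\begin{lemma}[Derivative of the outcome law]\label{lem:speed}
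For Hermitian $X$ and $t>0$,
\[
 \int|\partial_Xp_{A+tI}|\,d\nu\le C\|X\|_*\Bigl(\frac hm+\frac1{td}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The left side equals $\int|\partial_Xp_A|\,d\nu_t$. Let $Y\sim\gamma_A$ have $2r$
columns, and let $Y_0$ consist of the first $r$. Write
\[
 S^r(X)=\Phi^r_{E^X-(\Tr X)E}(Y_0)=\Phi_E^r(Y_0)\Tr X\bigl(N_E(Y_0)-I\bigr),
\]
and define $S^{2r}(X)$ in the same way with $Y$. By \eqref{eq:wick},
$\partial_Xp_A=e^{-\Tr A}\,\E S^{2r}(X)$.

Averaging over right multiplication by $U(2r)$, Schur's lemma and the
hook-content formula give
\[
 \E[\Pi_\lambda(Y_0Y_0^\dagger)^{\otimes q}\mid YY^\dagger]
 =\frac{(r)_\lambda}{(2r)_\lambda}\,\Pi_\lambda(YY^\dagger)^{\otimes q}
 \qquad(\ell(\lambda)\le r).
\]
Thus $\E S^{2r}(X')=\E S^r(X')$ whenever $X'$ is a bounded function of $YY^\dagger$.

Let $P$ and $P_0$ project onto the column spans of $Y$ and $Y_0$. Put $Q=I-P$,
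$z=\Tr(QX)/r$, and
\[
 X_1=X-QXQ+zP,\qquad X_2=-zP_0,\qquad X_3=QXQ-z(P-P_0).
\]
These matrices sum to $X$, and $X_2+X_3$ is a function of $YY^\dagger$. Hence
\[
 \partial_Xp_A=e^{-\Tr A}\,\E\bigl[S^{2r}(X_1)+S^r(X_2)+S^r(X_3)\bigr].
\]
Since $(\Tr PX)^2\le2r\|X\|_2^2$, each $X_i$ satisfies $\|X_i\|_2\le C\|X\|_*$.

Lemma~\ref{lem:support} applies to $X_1$ at $Y$ and to $X_2$ at $Y_0$. Use
Cauchy--Schwarz, $\int\Phi_E\,d\nu_t\le\Psi$, and \eqref{eq:wick}. The $L^1(\nu_t)$
norm of each of these two terms is then at most
\[
 C\|X\|_*\Bigl(\int\kappa\,d\mathsf P_A\Bigr)^{1/2}(r+\E\lambda_1)^{1/2}
 \le C\|X\|_*\sqrt{h/m}.
\]
Here $\E\lambda_1$ is taken under $\Omega(A)$, and the last step uses
Lemma~\ref{lem:singular} and \eqref{eq:tails}.

The matrix $X_3$ is traceless and supported on the range of $I-P_0$. The unitaries
$U$ of that subspace preserve $\nu_t$ and $\Phi^r_E(Y_0)$, and they conjugate
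$N=N_E(Y_0)$. By Schur orthogonality, the Haar average of $(\Tr X_3UNU^\dagger)^2$ is
at most $\|X_3\|_2^2\|N\|_2^2/((d-r)^2-1)$. The third term therefore has norm at most
$Cd^{-1}\|X\|_*(\int v_t\,d\mathsf P_A)^{1/2}$. Lemma~\ref{lem:riccati} finishes the
proof.
\end{proof}

\begin{proof}[Completion of the proof of Proposition~\ref{prop:flat}]
Let $t=b/d$, and join $A$, $A+tI$, $B+tI$, and $B$ by segments. Since
$\|I\|_*^2\le2d^2/h$, Lemma~\ref{lem:speed} gives
\[
 \int|p_A-p_{A+tI}|\,d\nu
 \le\frac{Cd}{\sqrt h}\int_0^t\Bigl(\sqrt{\frac hm}+\frac1{\sqrt{\tau d}}\Bigr)d\tau
 \le C\Bigl(\frac b{\sqrt m}+\sqrt{\frac bh}\Bigr).
\]
The same holds for $B$. The hypotheses on $A$ and $B$ define a convex set, so the
lemma also applies along the middle segment, with $X=B-A$. Insert the three
bounds into \eqref{eq:reduction}.
\end{proof}

\section{Consequences}

\subsection{Matching bounds under white noise}

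Let $n_0$ be the unique positive solution of
\begin{equation}\label{eq:n0}
 n_0\sum_{i,j}\frac{|\delta_{ij}|^2}{p_i+p_j+n_0^{-1/2}}=1 .
\end{equation}
The hypothesis of the next result holds for any pair after depolarizing noise of
strength $\xi$. Its upper bound also follows from \cite[Theorem~1.4]{PSW}. The new
part is the lower bound.

\begin{corollary}[Sample complexity up to a constant]\label{cor:noise}
Let $0<\epsilon<1/2$ and $\rho\ne\sigma$. If $\omega\ge\xi I/d$ with $\xi>0$, then
\[
 c_\epsilon\,\xi\,n_0\le\ncov\le\nK\le C_\epsilon n_0 .
\]
\end{corollary}

\begin{proof}
Let $k$ count the eigenvalues $p_i>n_0^{-1/2}$. Equation~\eqref{eq:n0} gives
$\chi_k\le2/n_0$ and $\|\delta_{>k}\|_2^2\le3n_0^{-3/2}$. Moreover,
$(\Tr\delta_{>k})^2=(\sum_{i\le k}\delta_{ii})^2\le2\chi_k$. If $d\ge2\sqrt{n_0}$, then
$k\le d/2$ and $\mu_k\ge\xi/2$, so $\cR_k\le20/(\xi n_0)$. If $d<2\sqrt{n_0}$, then
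$n_0^{-1/2}\le(p_i+p_j)/\xi$ for all $i,j$, so $\cR_d\le2/(\xi n_0)$.
Theorem~\ref{thm:converse} gives the lower bound.

For the upper bound, take a Poisson sample of mean $n=Kn_0$. Apply
Lemma~\ref{lem:readout}(i) with $r=\lceil4\sqrt n\rceil$ and
$O_{ij}=\delta_{ij}/(p_i+p_j+n^{-1/2})$. The centers differ by $2n\Tr O\delta\ge2K$,
and the mean squared deviations are at most $Cn\Tr O\delta$. For large $K$ both
errors are at most $\epsilon/4$. Fix the number of copies as in the proof of
Theorem~\ref{thm:direct}.
\end{proof}

\subsection{The largest cost of covariance}

\begin{corollary}[Ratio to unrestricted testing]\label{cor:price}
Let $0<\epsilon<1/2$ and $d\ge3$. Every pair of distinct states on $\C^d$ satisfies
$\nK\le C_\epsilon d(\log d)^2\,\nall$. Some pair satisfies $\nall\le C_\epsilon d$
and $\ncov\ge c_\epsilon d^2$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:sqrt} and the passage to Poisson samples give
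$\nall\ge c_\epsilon/\chi_d$. Since $\|\omega^{-1/2}\delta\omega^{-1/2}\|_2^2\le d$,
Cauchy--Schwarz gives $\chi_d-\chi_k\le\sqrt d\,\|\delta_{>k}\|_2$. Apply
$p_{k+1}\ge\mu_k/d$ and $x+y\ge x^{1/4}y^{3/4}$ to the last two terms of $\cR_k$.
This yields
\[
 \cR_k\ge\chi_k+\|\delta_{>k}\|_2/\sqrt d\ge\chi_d/d ,
\]
and Theorem~\ref{thm:direct} proves the first claim.

Let $\tau_0,\tau_1,\tau_2$ be maximally mixed on three orthogonal subspaces of
dimension $\lfloor d/3\rfloor$, and take
\[
 \rho=(1-1/d)\tau_0+\tau_1/d,\qquad\sigma=(1-1/d)\tau_0+\tau_2/d .
\]
Measuring which subspace each copy occupies succeeds with $C_\epsilon d$ copies. On
the other hand, $\cR_0=p_1^2+\|\delta\|_2^{4/3}\le C/d^2$, and
Theorem~\ref{thm:converse} applies.
\end{proof}

In this example the common component $\tau_0$ carries no information, but it
conceals the copies that do.

\section{Discussion and open problems}

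A factor $\Lambda^2$ separates the two sides of \eqref{eq:main}. One source of
the loss is the condition $\sum_{i\le k}1/(np_i)\ll1$ in the direct bound, to which
many spectral scales can contribute. The converse gives the head of the spectrum
to the measurement for free, so it does not see this sum. We do not know whether
the sum enters the true sample complexity, or whether $\nK/\ncov$ is bounded at
fixed $\epsilon$.

We have also kept the error probability fixed. Bounds that are sharp jointly in
the dimension and in the two error probabilities would connect \eqref{eq:main}
with the exponents of~\cite{HC}.

\appendix
\section{Estimates for Poisson samples}\label{app:poisson}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
The Hilbert--Schmidt vectors $\Omega(A)^{1/2}$ and $\Omega(B)^{1/2}$ are
purifications with overlap $\exp(-\|A^{1/2}-B^{1/2}\|_2^2/2)$. This gives the first
inequality. For the second, we may assume that all $b_i>0$, by adding a multiple
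of $I$ that tends to zero. Let $X=A-B$ and $B_\tau=B+\tau X\ge(1-\tau)\diag(b_i)$. In
an eigenbasis of $B_\tau$, with eigenvalues $\beta_i$, the derivative of
$B_\tau^{1/2}$ has entries $X_{ij}/(\sqrt{\beta_i}+\sqrt{\beta_j})$. Its squared norm
is at most $\langle X,\mathcal M_\tau^{-1}X\rangle$, where
$\mathcal M_\tau X=B_\tau X+XB_\tau$. Inversion reverses the operator order, so this is
at most $(1-\tau)^{-1}\sum|X_{ij}|^2/(b_i+b_j)$ in the original basis. Integrate the
square root over $0\le\tau\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Let $m=\Tr A$. The diagram has the law of the Robinson--Schensted--Knuth shape of a
word of Poisson length, whose letters are drawn from the spectrum of
$A/m$~\cite{OW}. The numbers $\ell(\lambda)$ and $\lambda_1$ are the lengths of the
longest strictly decreasing and weakly increasing subsequences. The expected number
of sets of $h$ positions is $m^h/h!$. Such a set is strictly decreasing with
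probability at most $1/h!$. It is weakly increasing with probability
\[
 \frac1{h!}\sum_{\pi\in S_h}\Tr[\pi(A/m)^{\otimes h}]
 \le\frac1{h!}\prod_{i<h}(1+i\|A\|/m).
\]
Now use $h!\ge(h/e)^h$.
\end{proof}

\section{Proofs for the Keyl statistics}\label{app:keyl}

\begin{proof}[Proof of Lemma~\ref{lem:readout}]
\textbf{Construction.}
A standard Gaussian $d\times r$ matrix has the law of $UR$, where $U$ is Haar
distributed and $R$ is independent and upper trapezoidal with positive diagonal.
Moreover $\pi_\lambda(R)v_\lambda=\prod_iR_{ii}^{\lambda_i}v_\lambda$. Given Keyl's
outcome $(\lambda,U)$, draw $R$ from its law reweighted by
$\prod_iR_{ii}^{2\lambda_i}$. The POVM density of $Y=UR$ relative to $\gamma_I$ is
then proportional to $\pi_\lambda(Y)v_\lambda v_\lambda^\dagger\pi_\lambda(Y)^\dagger$.
Multiply $Y$ on the right by a Haar unitary. By Schur's lemma, the density becomes
proportional to $\Pi_\lambda W^{\otimes q}$. Wick's formula fixes the constant as
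$1/(r)_\lambda$, which gives $\mathsf Q_{A,r}$. Lemma~\ref{lem:young} bounds the
missing mass.

By \eqref{eq:wick}, every Hermitian $H<I$ satisfies
\begin{equation}\label{eq:laplace}
 \int e^{\Tr HW}\Phi_E\,d\gamma_I
 =\det(I-H)^{-r}f_{\Pi_{\le r}E}\bigl((I-H)^{-1}\bigr).
\end{equation}

\textbf{Moments.}
Let $m=\Tr A$. For $i=0,1,2$, let $\Gamma_i$ be the sum over $q$ of the marginals of
$e^{-m}\Pi_{\le r}A^{\otimes q}/(q-i)!$ on $i$ factors. Then
$0\le\Gamma_i\le A^{\otimes i}$, and the difference $A^{\otimes i}-\Gamma_i$ has trace
at most $\E[q^i\mathbf 1_{\ell(\lambda)>r}]$. The assumption on $r$ and
Cauchy--Schwarz give
\begin{equation}\label{eq:truncation}
 \E[(q+m)^2\mathbf 1_{\ell(\lambda)>r}]\le Cr^42^{-r/2}\le C.
\end{equation}
Let $S=W-rI$ and let $\mathsf F$ be the swap. Expanding \eqref{eq:laplace} to second
order in $H$ gives
\[
 \int S=\Gamma_1,\qquad
 \int S\otimes S=\Gamma_2+\mathsf F(r\Gamma_0+\Gamma_1\otimes I+I\otimes\Gamma_1).
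\]
The integral in (i) is therefore $r\Gamma_0\|O\|_2^2+2\Tr\Gamma_1O^2$ plus
\[
 \Tr\Gamma_2(O\otimes O)-2(\Tr OA)\Tr O\Gamma_1+\Gamma_0(\Tr OA)^2 .
\]
This last expression vanishes if each $\Gamma_i$ is replaced by $A^{\otimes i}$. By
\eqref{eq:truncation}, it is at most $C\|O\|^2$. This proves (i).

For (ii) we may assume $r\ge2$. By invariance under $U(r)$, the integral equals
$\|\Theta\|_2^2/(r^2-1)$ times $\int[\Tr(OWOW)-(\Tr OW)^2/r]$. Insert the two moments.
The terms that contain $\Tr O$ cancel, and the remainder is at most
\[
 r^2\|O\|_2^2+2r\Tr AO^2+\Tr(OAOA)+C\|O\|^2\le Cr^2\|O\|_2^2 .
\]

\textbf{Domination.}
Define the effect
\[
 E_q=\sum_{T\subseteq\{1,\dots,q\}}(XX^\dagger)^{\otimes T}\otimes
 \bigl(\Pi_{\le r-j}A'^{\otimes T^c}\bigr).
\]
Then $0\le E_q\le A^{\otimes q}$. Since $XX^\dagger$ has rank at most $j$, the
Littlewood--Richardson rule gives $E=\Pi_{\le r}E$. The matrix $(X+G)(X+G)^\dagger$ has
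Laplace transform $\det(I-H)^{-j}\exp\Tr XX^\dagger((I-H)^{-1}-I)$. Multiply this by
the transform of $Y'Y'^\dagger$ and compare with \eqref{eq:laplace}. The sum in (iii)
is seen to have the law of $W$ under $e^{-m}\Phi_E\,d\gamma_I$, and this measure is at
most $\mathsf Q_{A,r}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
Put $X_1=A_{11}^{1/2}$, $X_2=A_{21}A_{11}^{-1/2}$, and
$A^\sharp=A_{22}-X_2X_2^\dagger$. By Lemma~\ref{lem:readout}(iii) with
$A'=0\oplus A^\sharp$, it suffices to treat the matrix with row blocks
\[
 Y_1=(X_1,0)+G,\qquad Y_2=(X_2+G',\,Y').
\]
Here $G,G'$ are standard Gaussian, $Y'\sim\mathsf Q_{A^\sharp,s}$, and the three are
independent. The total mass is at least $1-2^{-s}$. Let $Q$ be the projection onto
$\ker Y_1$, which has rank $s$. Then $\widehat S=Y_2QY_2^\dagger-sI$. Write $Q$ in blocks
along $\C^j\oplus\C^s$, and set $\vartheta=\Tr Q_{22}/s$ and $\theta_A=\E\vartheta$.

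\textbf{Step 1: The upper rows.}
We may take $X_1=\diag(\sqrt{\alpha_i})$. Let $Q^{(i)}\ge Q$ project onto the kernel of
$Y_1$ with row $i$ deleted. It has rank $s+1$ and is independent of that row. From
$Y_1Q=0$ we get $\alpha_iQ_{ii}=\|G_iQ\|^2\le\|G_iQ^{(i)}\|^2$, where $G_i$ is row $i$ of
$G$. Hence $\E\Tr Q_{11}\le(s+1)/4$, and $\theta_A\ge1/2$.

Next, $(W_{11}^{-1})_{ii}=\|(Y_1)_iQ^{(i)}\|^{-2}$. The function $\|x\|^{-2}$ is
superharmonic in real dimension at least four. The mean over row $i$ is therefore at
most
\[
 \frac1{\alpha_iQ^{(i)}_{ii}}=\frac{1+g^\dagger W'^{-1}g}{\alpha_i}.
\]
Here $g$ is column $i$ of $Y_1$ without its $i$th entry, and $W'$ is the Gram matrix of
the rows of $Y_1$ after row $i$ and column $i$ are deleted. The vector $g$ is standard
Gaussian and independent of $W'$. Induction on $j$ gives
$\E\Tr W_{11}^{-1}\le\frac14(1+\frac13)=\frac13$.

The derivative of $Q$ in a direction $\dot Y$ is $-Y_1^\dagger W_{11}^{-1}\dot YQ$ plus
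its adjoint. Thus the gradient of $\vartheta$ has norm at most
$2(\Tr W_{11}^{-1})^{1/2}/s$. The function $\vartheta$ is bounded, and it is smooth
outside an algebraic set of real codimension at least four. The Gaussian Poincar\'e
inequality gives $\operatorname{Var}\vartheta\le C/s^2$. By convexity,
$\Tr X^{-2}\le1/4$ on the segment from $A_{11}^{1/2}$ to $B_{11}^{1/2}$. Integrating the
gradient along this segment gives the bound on $|\theta_A-\theta_B|$.

\textbf{Step 2: The lower rows.}
Write $G''=X_2+G'$. The quantity $\Tr O(\widehat S-\theta_AA_{22})$ is the sum of the six
terms
\begin{gather*}
 \Tr O\bigl(G''Q_{11}G''^\dagger-(\Tr Q_{11})I\bigr),\qquad
 2\operatorname{Re}\Tr OG''Q_{12}Y'^\dagger,\qquad
 \Tr OY'(Q_{22}-\vartheta I)Y'^\dagger,\\
 \vartheta\Tr O(Y'Y'^\dagger-sI-A^\sharp),\qquad
 (\vartheta-\theta_A)\Tr OA^\sharp,\qquad
 -\theta_A\Tr OX_2X_2^\dagger .
\end{gather*}
We check that each has second moment at most $Cs$, using $\|X_2\|_2^2\le\sqrt s$ and
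$\|Q\|_2^2=s$. Given $Q$, the first has mean of modulus at most $\sqrt s$ and variance
at most $\|Q_{11}\|_2^2+2\|X_2\|_2^2$. For the second, invariance of $Y'$ under $U(s)$
and $\int Y'Y'^\dagger\le3sI$ give the bound $12\,\E\|OG''Q_{12}\|_2^2\le24s$. The third
and fourth are covered by Lemma~\ref{lem:readout}(ii) and~(i). For the fifth, use
Step~1 and $\|A^\sharp\|_2^2\le s^3$. The sixth has modulus at most $\sqrt s$.
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
To a polynomial $g(A)=\sum_i\Tr[K_iA^{\otimes i}]$ with permutation-invariant $K_i$,
associate the observable $\widehat g$ obtained by summing $K_i$ over all ordered
$i$-tuples of distinct copies. Its mean under $\Omega(A)$ is $g(A)$. For
$g=e^{\Tr AT}$ this construction gives $(I+T)^{\otimes q}$. The product of two such
observables has mean $e^{\Tr A(T+T'+TT')}$. Comparing Taylor coefficients in $T$ and
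$T'$ gives, for every polynomial $g$,
\[
 \E\,\widehat g^{\,2}=\sum_i\frac1{i!}\Tr\bigl[A^{\otimes i}(\nabla^ig)^2\bigr],
 \quad\text{where}\quad
 g(A+X)=\sum_i\frac1{i!}\Tr[(\nabla^ig)X^{\otimes i}].
\]
For $g=\det(I+A/s)$ we have $K_i=s^{-i}\Pi_{(1^i)}$. Thus $\widehat g$ is central in the
group algebra and is a function of $\lambda$. With $R=(sI+A)^{-1}$, we have
$\nabla^ig=g\,i!\,\Pi_{(1^i)}R^{\otimes i}$. Therefore
\[
 \E\,\widehat g^{\,2}=g^2\sum_ii!\Tr[\Pi_{(1^i)}(AR^2)^{\otimes i}]
 \le g^2\sum_i\zeta^i .\qedhere
\]
\end{proof}

\section{Proofs of the estimates at a fixed matrix}\label{app:frame}

We omit the subscript $E$ and write $W=YY^\dagger$.

\subsection{Pointwise bounds}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
Write $\Phi=g(W)$ with $g=f_{E\mathsf C^{-1}}$, and define $M\ge0$ by
$\Tr XM=\partial_X\log g(W)$. Then $u=MY$. For a unit vector $e\in\C^r$, the polynomial
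\[
 z\longmapsto g\bigl(Y(I+(z-1)ee^\dagger)Y^\dagger\bigr)
\]
has nonnegative coefficients. Its degree is at most $h$, since every weight of
$\pi_\lambda$ has entries at most $\lambda_1$. Its logarithmic derivative at $z=1$ gives
$Y^\dagger MY\le hI$. Hence $uu^\dagger=MWM\le hM$.

Deleting the factor $r+J_q$ from \eqref{eq:lap1} gives $\partial_Xg$. For $X\ge0$, the
operator $J_q$ commutes with the positive operators $E_q\mathsf C_q^{-1}$ and
$W^{\otimes(q-1)}\otimes X$. Its norm on the support of $E_q$ is at most $h$. Thus
$(r-h)M\le N\le(r+h)M$. The claims follow from $r\ge3h$.
\end{proof}

\subsection{Directions that meet the columns}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Put $Z=(I-P/2)XY(Y^\dagger Y)^{-1}$ and $c=\Tr ZY^\dagger$, and regard them as constants.
Then $X=ZY^\dagger+YZ^\dagger$ and $\|Z\|_2^2\le\kappa\|X\|_2^2$. We use a form of the
Bessel operator of~\cite[Chapter~XV]{FK},
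\[
 \cB=\sum_{a,b,j,k}Z_{ak}\,\partial_{aj}\circ Y_{bj}\partial_{bk}
 =r\sum_{a,k}Z_{ak}\partial_{ak}
 +\sum_{a,b,j,k}Z_{ak}Y_{bj}\partial_{aj}\partial_{bk}.
\]
On functions of $YY'^\dagger$, the operators $\sum_bY_{bj}\partial_{bk}$ and
$\sum_b\bar Y'_{bk}\bar\partial_{bj}$ agree. Hence $\cB\Phi$ equals $\Delta_{X'}\Phi$
evaluated at $X'=ZY'^\dagger$. For $E=I$, the projection in \eqref{eq:lap2} is absorbed by
$(Y'^\dagger)^{\otimes q}$. It follows that $\cB\Psi=\Tr(ZY'^\dagger)\Psi$. The conjugate
operator $\bar\cB$, acting on $Y'$, thus satisfies $\bar\cB\Psi=\Tr(YZ^\dagger)\Psi$.

At the given point, $(\cB-c)\Phi=\Phi\Tr ZY^\dagger(N-I)$. Cauchy--Schwarz for
positive-definite kernels gives
\[
 \Phi\,|\Tr ZY^\dagger(N-I)|^2\le(\cB-c)(\bar\cB-\bar c)\Phi .
\]
The right side is a positive linear functional of $E$. Its integral over $\nu$ is
therefore at most its value at $E=I$. That value is
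\[
 (\cB-c)\bigl[(\Tr YZ^\dagger-\bar c)\Psi\bigr]
 =\sum_\lambda\bigl(r\|Z\|_2^2+\Tr Z^\dagger Z\,Y^\dagger M_\lambda Y
 +\Tr ZZ^\dagger WM_\lambda\bigr)\Psi_\lambda ,
\]
where $M_\lambda$ is the matrix $M$ of the previous proof for $E=\Pi_\lambda$. That proof
gives $Y^\dagger M_\lambda Y\le\lambda_1I$. Since $\Psi_\lambda$ is a class function of $W$,
the matrix $M_\lambda$ commutes with $W$, and so $WM_\lambda\le\lambda_1I$ as well. Finally,
$|\Tr X(N-I)|\le2|\Tr ZY^\dagger(N-I)|$.
\end{proof}

\subsection{Integration by parts on the unitary group}

\begin{proof}[Proof of Lemma~\ref{lem:bochner}]
The argument uses a commutator identity of Bochner--Kodaira--H\"ormander
type~\cite{Horm}.

\textbf{Step 1: Vector fields.}
By invariance, we may assume that column $j$ of $Y$ is $s_je_j$, where $s_j^{-2}\le\kappa$.
Indices $j$ run up to $r$, and indices $x,y,z$ run from $r+1$ to $d$. Write
$\langle g\rangle=\Psi^{-1}\int\Phi g\,d\nu$. Since $\int E^I\,d\nu\le dI$, we have
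$\langle\Tr N\rangle\le d$.

Replace $\Phi(\cdot)$ by $\Phi(U\cdot)$ with $U$ Haar distributed. This preserves $\nu$ and
makes $\Phi,u,N$ functions of $U$. Let $\cL_{ab}$ be the complexified left-invariant vector
field with $\cL_{ab}U=Ue_ae_b^\dagger$ and $\cL_{ab}U^\dagger=-e_ae_b^\dagger U^\dagger$. These
fields have the commutation relations of the matrix units, and
$\overline{\cL_{ab}g}=-\cL_{ba}\bar g$.

Put $H^j_{ab}=\partial_{bj}\bar\partial_{aj}\log\Phi$. Then $N=uu^\dagger+\sum_jH^j$. Each
$H^j$ is positive semidefinite, because $\Phi$ is a sum of squared moduli of holomorphic
functions. The rotated quantities are $U^\dagger u(UY)$ and $U^\dagger N(UY)U$, so the chain
rule gives
\begin{align}
 \cL_{yj}\log\Phi&=s_j\bar u_{yj},&
 \cL_{yj}u_{xj}&=s_jH^j_{xy}-\mathbf 1_{x=y}\,u_{jj},\label{eq:fields1}\\
 \cL_{jz}N_{yx}&=-s_j\bar\partial_{zj}N_{yx}+\mathbf 1_{x=z}\,N_{yj},&
 \cL_{zy}N_{zx}&=\mathbf 1_{x=y}\,N_{zz}-N_{yx}.\label{eq:fields2}
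\end{align}
Also $\cL_{jj}N_{yx}=0$, since $N$ depends only on $W$. By Lemma~\ref{lem:pointwise},
$0\le s_ju_{jj}\le h$.

\textbf{Step 2: A divergence bound.}
Fix $j$. For the inner product $\langle\bar gg'\rangle$, the adjoint of $T_y=\cL_{jy}$ is
$T_y^*=\cL_{yj}+s_j\bar u_{yj}$. By \eqref{eq:fields1},
\[
 [T_y,T_z^*]=\mathbf 1_{y=z}(\cL_{jj}+s_ju_{jj})-\cL_{zy}-s_j^2H^j_{yz}.
\]
For any smooth functions $g_y$,
\[
 \Bigl\langle\Bigl|\sum_yT_y^*g_y\Bigr|^2\Bigr\rangle
 =\sum_{y,z}\bigl\langle\overline{T_zg_y}\,T_yg_z\bigr\rangle
 +\sum_{y,z}\bigl\langle\bar g_y\,[T_y,T_z^*]g_z\bigr\rangle .
\]
Take $g_y=N_{yx}$ and sum over $x$. Let $N'=(I-P)N(I-P)$. By Cauchy--Schwarz and
\eqref{eq:fields2}, the first sum is at most
\[
 \Bigl\langle2s_j^2\sum_z\|\bar\partial_{zj}N\|_2^2+2d\sum_y|N_{yj}|^2\Bigr\rangle .
\]
In the second sum, the term with $H^j$ is nonpositive. The term with $\cL_{zy}$ gives
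$\langle(d-r)\|N'\|_2^2-(\Tr N')^2\rangle$, and the term with $s_ju_{jj}$ gives at most
$h\langle\|N'\|_2^2\rangle$. The second sum is thus at most $d\langle\|N'\|_2^2\rangle$. Put
$\xi_{xj}=s_j^{-1}\sum_yT_y^*N_{yx}$. Summing over $j$ yields
\begin{equation}\label{eq:divergence}
 \langle\|\xi\|_2^2\rangle\le2w+\kappa rd\,v .
\end{equation}

\textbf{Step 3: The score.}
By \eqref{eq:fields1},
\[
 \|N'\|_2^2=\Tr N'uu^\dagger+\Tr N'\sum_j\frac{u_{jj}}{s_j}
 +\sum_{j,x,y}\frac{N_{yx}\,\cL_{yj}u_{xj}}{s_j}.
\]
By Lemma~\ref{lem:pointwise}, the first term is at most $\|N'\|_2^2/2$ and the second is at
most $\kappa rh\Tr N$. Integration by parts shows that the mean of the third is
$-\langle\sum_{x,j}u_{xj}\xi_{xj}\rangle$. We also have $\langle\|u\|_2^2\rangle\le d/2$.
Finally,
\[
 \|N\|_2^2-\|N'\|_2^2\le2\Tr NPN\le2\kappa\Tr NWN\le2\kappa r^2\Tr N .
\]
Combining these bounds with \eqref{eq:divergence} gives
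\[
 v\le3\kappa r^2d+\sqrt{2d\,(2w+\kappa rd\,v)} .
\]
Since $r<d$, solving for $v$ proves the lemma.
\end{proof}

\subsection{The least singular value}

\begin{proof}[Proof of Lemma~\ref{lem:singular}]
Let $m=\Tr A$ and $a=\|A\|$. Let $y$ be the first column of $Y$, and let $Q$ project onto the
orthogonal complement of the other columns. Then $((Y^\dagger Y)^{-1})_{11}=\|Qy\|^{-2}$.

Fix the other columns. Reweighting the law of $y$ by $e^{-\theta\|Qy\|^2}$, with
$\theta\ge0$, gives a centered Gaussian law with smaller covariance. Since $\Psi$ is
plurisubharmonic, this can only lower its mean. Hence
\[
 \frac{\E_y[e^{-\theta\|Qy\|^2}\Psi]}{\E_y\Psi}
 \le\det(I+\theta QAQ)^{-1}\le(1+\theta a)^{-(m-ra)/a}.
\]
Integrate against $\theta^{r-1}d\theta/(r-1)!$, and then over the other columns. This gives
\[
 \int\|Qy\|^{-2r}\,d\mathsf P_A\le(m-2ra)^{-r}\le(2/m)^r .
\]
The measure $\mathsf P_A$ is invariant under $U(r)$. A uniformly distributed unit vector
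$e\in\C^r$ has $\E|e_1|^{2r}=\binom{2r-1}r^{-1}\ge4^{-r}$. Thus
$\int\kappa^r\,d\mathsf P_A\le(8/m)^r$, and H\"older's inequality finishes the proof.
\end{proof}

\end{document}
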